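# Universal Rates for Regression: All Optimal Rates, and the Labels That Produce Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which rates are optimal for some hypothesis class in universal realizable regression under the absolute loss. Attias et al. (2024) found infinitely many behaviors in this problem, but their upper and lower bounds were separated by the gap between $R$ and $o(R)$. We show that this gap cannot be closed by a better lower bound. In their model, where labels are rational, every class learnable at rate $n^{-a}$, $0<a<1$, is learnable at rate $o(n^{-a})$. The optimal rates are exactly the exponential ones and those that decay like $1/n$ over arbitrarily long ranges of sample sizes. With real labels, in contrast, every rate no faster than $1/n$ is optimal for some class. Both facts come from a bound, valid for arbitrary classes, that controls the learning curve by a transport modulus of the label distribution, and from a nearly matching lower bound for each label distribution. As consequences, we characterize the label spaces on which power laws can be optimal, and we settle the question of Attias et al. on when universal rates improve on uniform ones.

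**Keywords:** Regression, Universal Rates, Learning Curves

## 1. Introduction

A theory of universal learning begins with a list of the rates that can be optimal. For realizable binary classification, Bousquet et al. (2021) proved that the list consists of $e^{-n}$ and $1/n$, and that all other classes require arbitrarily slow rates. Power laws such as $n^{-1/2}$ do not appear.

Regression is the natural place to look for them. For each sufficiently regular rate $R$, Attias, Hanneke, Kalavasis, Karbasi and Velegkas (2024) built a class that is learnable at rate $R$ under the absolute loss, but not at any fixed rate that is $o(R)$. This leaves open whether $R$ itself is optimal for any class. They also asked whether a uniform rate $R$ always improves to a universal rate $o(R)$, and what happens for uncountable label spaces.

We give the complete list of optimal rates, for rational labels and for real labels. The two lists differ, and we identify the property of the labels that accounts for the difference.

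### 1.1. The Learning Task and Its Rates

Let $\mathcal X$ be a Polish space, $\mathcal Y\subseteq[0,1]$ a Borel label space, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a class of measurable functions. *Rational labels* means $\mathcal Y=\mathbb Q\cap[0,1]$, which is the model of Attias et al. (2024). *Real labels* means $\mathcal Y=[0,1]$.

A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* if $\inf_{h\in\mathcal H}\Pr_{\mathcal D}[h(X)\ne Y]=0$. Its *label distribution* is the law of $Y$. A learner is a sequence of universally measurable maps $(\mathcal X\times\mathcal Y)^n\times\mathcal X\to[0,1]$. We write
$$\mathrm{er}_{\mathcal D}(h)=\mathbf E|h(X)-Y|,\qquad L_{\mathcal D}(\widehat h_n)=\mathbf E\,\mathrm{er}_{\mathcal D}(\widehat h_n).$$
A *rate* is a non-increasing function $R:\mathbb N\to(0,1]$ that tends to zero. We set $R(t)=R(\lceil t\rceil)$.

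**Definition 1 (Learning Rates).**

- $\mathcal H$ is *learnable at rate $R$* if some learner has the following property: for each realizable $\mathcal D$ there are $C,c>0$ with $L_{\mathcal D}(\widehat h_n)\le CR(cn)$ for all $n$.
- $\mathcal H$ is *not learnable faster than $R$* if for every learner there are a realizable $\mathcal D$ and $C,c>0$ with $L_{\mathcal D}(\widehat h_n)\ge CR(cn)$ infinitely often.
- $R$ is *optimal* for $\mathcal H$ if both statements hold.
- $\mathcal H$ is *learnable at rate $o(R)$* if some learner has $L_{\mathcal D}(\widehat h_n)/R(n)\to0$ for each realizable $\mathcal D$. It has *optimal rate $o(R)$* if, in addition, it is not learnable faster than any rate $R'=o(R)$.
- $\mathcal H$ is *uniformly learnable at rate $R$* if its minimax loss over realizable distributions is $O(R(n))$. It has *optimal uniform rate $R$* if this loss is $\Theta(R(n))$.

**Definition 2 (Regular Rates).** A rate $R$ is *regular* if $\Phi(n):=nR(n)$ is non-decreasing. A regular rate *has linear stretches* if for every $K\in\mathbb N$ there are infinitely many $m$ with $\Phi(Km)\le2\Phi(m)$. Otherwise it is *polynomially slow*.

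A regular rate satisfies $R(cn)=\Theta(R(n))$ for each $c>0$. If $R$ is polynomially slow, then for some $K$ we have $\Phi(Km)>2\Phi(m)$ for all large $m$. Iterating gives $\alpha,C>0$ such that
$$\Phi(m)\le C(m/n)^{\alpha}\,\Phi(n)\qquad\text{for all }m\le n.\tag{1}$$
Up to changes at small $n$, the rates $n^{-a}$ for $0<a<1$ and $1/\log n$ are polynomially slow. The rates $1/n$, $(\log n)^b/n$ for $b>0$, and $e^{\sqrt{\log n}}/n$ have linear stretches.

If $R$ is any rate with $\liminf nR(n)>0$, its *regularization* is
$$R_*(n)=\frac1n\inf_{m\ge n}mR(m)=\inf_{m\ge1}\max\{1,m/n\}R(m).$$
The first formula shows that $nR_*(n)$ is positive and non-decreasing. The second shows that $R_*$ is non-increasing. Thus $R_*\le R$ is a regular rate, and $R_*=R$ when $R$ is regular.

### 1.2. Main Results

The first result lists the optimal rates. It does not assume that $R$ is regular.

**Theorem 1 (All Optimal Rates).** *Let $R$ be a rate.*

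1. *Suppose $\liminf nR(n)=0$. With either rational or real labels, $R$ is optimal for some class if and only if it is exponential, in the sense that $0<\limsup\frac1n\log\frac1{R(n)}<\infty$.*
2. *Suppose $\liminf nR(n)>0$. With rational labels, $R$ is optimal for some class if and only if $R_*$ has linear stretches.*
3. *Suppose $\liminf nR(n)>0$. With real labels, $R$ is optimal for some class.*

*Moreover, for every regular $R$, some class with rational labels has optimal rate $o(R)$.*

The difference between the two label spaces is explained by the following quantity.

**Definition 3 (Label Modulus).** For a probability measure $\lambda$ on $[0,1]$ and $r>0$, let
$$W_\lambda(r)=\sup\big\{\mathbf E|Y-Y'|:\ Y\sim\lambda,\ Y'\sim\lambda,\ |Y-Y'|\le r\text{ almost surely}\big\}.$$

This is the largest average distance by which labels can be moved, if no label moves more than $r$ and their distribution is preserved. It is non-decreasing in $r$ and at most $r$. Two cases matter most.

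- If $\lambda$ is Lebesgue measure, then $W_\lambda(r)\ge r/3$ for $r\le1$. To see this, cut $[0,1]$ into $2\lceil1/(2r)\rceil$ equal intervals and swap them in adjacent pairs.
- If $\lambda$ is concentrated on a countable set, then $W_\lambda(r)=o(r)$. Indeed, take a finite set of mass at least $1-\varepsilon$. Once $r$ is below its smallest gap, $Y\ne Y'$ forces $Y$ or $Y'$ to lie outside it, so $W_\lambda(r)\le2\varepsilon r$.

**Theorem 2 (Label Distribution – Upper Bound).** *Let $\mathcal H$ be learnable at a polynomially slow rate $R$. There is a learner with the following property. For every realizable $\mathcal D$, with label distribution $\lambda$, there is $C$ such that for all $n$,*
$$L_{\mathcal D}(\widehat h_n)\le C\min_{1\le m\le n}\Big\{\frac{mR(m)}n\log^2\frac{2n}m+W_\lambda\big(CR(m)\big)\Big\}.$$
*In particular, $L_{\mathcal D}(\widehat h_n)=o(R(n))$ whenever $W_\lambda(r)=o(r)$.*

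The learner does not know $\lambda$, and $\mathcal H$ need not be uniformly learnable. For countable label spaces this gives a zero–infinity law. For every class and every $0<a<1$, either some learner has $n^aL_{\mathcal D}\to0$ on all realizable distributions, or every learner has $n^aL_{\mathcal D}$ unbounded on one of them.

The upper bound is sharp for each label distribution with infinite support, up to the logarithmic factor and the two occurrences of $C$. Define
$$\Psi_\lambda(n)=\min_{1\le m\le n}\Big\{\frac{mR(m)}n+W_\lambda(R(m))\Big\}.$$

**Theorem 3 (Label Distribution – Lower Bound).** *Let $R$ be regular with $nR(n)\to\infty$, let $\lambda$ have infinite support, and let $\mathcal N\subseteq\mathbb N$ be infinite. There is a class with labels in $\operatorname{supp}\lambda$ that is uniformly learnable at rate $R$ and has the following property. For every learner there is a realizable $\mathcal D$ with label distribution $\lambda$ such that*
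$$L_{\mathcal D}(\widehat h_n)\ge\Psi_\lambda(n)/320\qquad\text{for infinitely many }n\in\mathcal N.$$

For example, let $\lambda$ give $2^{-i}$ a mass proportional to $2^{-\theta i}$, where $\theta>0$. Then $W_\lambda(r)=\Theta(r^{1+\theta})$. On such labels, the exponent $a\in(0,1)$ of any class improves to $a(1+\theta)/(1+a\theta)$, up to logarithms, and in general no further.

**Theorem 4 (Label Spaces with Power Laws).** *For a Borel set $\mathcal Y\subseteq[0,1]$, the following are equivalent.*

1. *Some polynomially slow rate is optimal for a class with labels in $\mathcal Y$.*
2. *Every polynomially slow rate is optimal for a class with labels in $\mathcal Y$.*
3. *Some probability measure $\lambda$ on $\mathcal Y$ has $\limsup_{r\to0}W_\lambda(r)/r>0$.*

The last result answers the question in Section 1.5 of Attias et al. (2024).

**Corollary 5 (Uniform versus Universal Rates).** *Let $R$ be regular, and consider the statement that every class with optimal uniform rate $R$ is learnable at rate $o(R)$. With rational labels, it is true if and only if $R$ is polynomially slow. With real labels, it is false for every $R$.*

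That question placed the threshold at $\mathrm{poly}(\log n)/n$. The correct threshold is condition (1). For instance, the statement fails for $e^{\sqrt{\log n}}/n$.

### 1.3. New Difficulties Compared to Earlier Work

**No structure to start from.** Upper bounds on universal rates are usually derived from the absence of an infinite tree. In Theorem 2 we are given only a learner, whose constants may depend on the distribution in any way. Boosting requires one constant that works for all reweightings of the sample. We obtain it from the Baire category theorem, by mixing each reweighting with a fixed finite set of examples.

**Trees cannot certify a power law.** The usual hard distribution lives on one branch of a tree, so it has countably many labels. By Theorem 2, such distributions never show that $n^{-a}$ is optimal, even for classes with real labels. Our hard distributions instead let one label carry information at infinitely many scales.

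### 1.4. Related Work

**Universal Rates.** The closest result is Theorem 13 of Attias et al. (2024), described above. Their Theorem 12 gives a class with optimal rate $o(1/n)$, and they prove the gap between $e^{-n}$ and $o(1/n)$ for countable labels. The class in Appendix B.3 is a variant of their block construction. Høgsgaard et al. (2026) transfer their Theorem 13 to the squared loss, and study the compatibility of uniform and universal guarantees. Tsir Cohen et al. (2026) characterize realizable consistency for metric losses, without rates.

**Little-$o$ Improvements.** Brown et al. (1997) showed that, in some noisy nonparametric models, the minimax rate can be beaten at every parameter. Hanneke and Moran (2026) obtain the optimal rate $o(n^{-1/2})$ in agnostic classification. Theorem 2 concerns arbitrary classes without noise, and its improvement comes from the labels.

**Tools.** We use median boosting with sample compression (Littlestone and Warmuth, 1986; Kégl, 2003; Hanneke et al., 2019; Attias et al., 2023), and the intersection-of-intervals form of Lepski's method (Goldenshluger and Nemirovski, 1997). Our category argument follows the uniform boundedness principle, and its output resembles the locking sequences of Blum and Blum (1975). Lower bounds through random targets and Fatou's lemma follow Antos and Lugosi (1998). Encoding information about the target in the low-order digits of a label goes back to Bartlett et al. (1994).

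### 1.5. Remarks and Open Problems

Theorem 1 says which rates occur. It does not say that every class has an optimal rate, nor does it give a combinatorial test for the rate of a given class.

We do not know the correct power of the logarithm in Theorem 2. This does not affect the other results, which use that theorem only with $m$ proportional to $n$. It would also be interesting to find the analogue of $W_\lambda$ for noisy labels.

## 2. Universal Rates Landscape for a Fixed Label Distribution

This section outlines the arguments. The proofs are in Appendix A.

### 2.1. Regular Rates Suffice

Fix a learner and an infinite sample from a realizable distribution. Every reweighting of the sample is realizable, and the reweightings form a complete metric space. By Baire's theorem, the learner has uniform constants on some ball in this space. The center of the ball can be taken to involve finitely many examples, which we call an *anchor*.

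Padding a sample with copies of the anchor gives a learner with a uniform guarantee on all reweightings. It also lets us run the original learner at any larger sample size. This proves the following result, which removes the regularity assumption from Theorem 1.

**Theorem 6 (Regularization).** *Let $\mathcal H$ be learnable at rate $R$, with any label space. If $\liminf nR(n)>0$, then $\mathcal H$ is learnable at rate $R_*$. Otherwise it is learnable at rate $e^{-n}$.*

### 2.2. Improving a Rate

Boost the anchored learner, running it on subsamples of size $m$. The result locates the test label to within $O(R(m))$, except with probability about $m/n$. We then replace the prediction by a previously observed label in the same short interval. Resampling within intervals preserves $\lambda$, so the remaining error is controlled by $W_\lambda$. These are the two terms in Theorem 2.

### 2.3. Hard Classes with Prescribed Labels

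For Theorem 3, an instance specifies a starting label and a sequence of ever shorter proposed moves. The target decides which moves are accepted. Each step preserves $\lambda$, so the final label has law $\lambda$. A labeled example reveals all the decisions made along its own path, which keeps the class learnable. Decisions that no training example has met cannot be predicted.

## 3. Universal Rates Landscape for a Fixed Label Space

The proofs of Theorems 1 and 4 and Corollary 5 are in Appendix B.

### 3.1. The Role of Linear Stretches

Take a problem that forces loss $R(m)$ with $m$ examples, and give it probability mass $1/K$. It then forces loss about $R(m)/K$ with $Km$ examples. On a linear stretch this is comparable to $R(Km)$. Infinitely many such problems can therefore share the available mass, and countably many labels suffice.

For a polynomially slow rate, each problem needs a constant fraction of the mass. The problems must overlap, and their answers must be stored in the same labels. This requires $W_\lambda(r)\ne o(r)$.

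### 3.2. Uncountable Label Spaces

The middle-thirds Cantor set satisfies condition 3 of Theorem 4: take its uniform measure and flip one ternary digit. Uncountability alone is not enough, as the next example shows.

Number the finite binary strings $v$ by $\iota(v)=1,2,\dots$ in order of length, and put $g_v=4^{-\iota(v)!}$. Let $\mathcal Y$ consist of the sums $\sum_{j\ge0}b_{j+1}g_{b_1\cdots b_j}$ over $b\in\{0,1\}^{\mathbb N}$. Two sequences that split at $v$ give labels at distance between $\frac23g_v$ and $\frac43g_v$. So $\mathcal Y$ is an uncountable compact set.

Fix any $\lambda$ on $\mathcal Y$. Given $r$, let $v$ be the first string with $g_v\le3r/2$. A move of length at most $r$ either crosses between the two children of $v$ or has length $o(r)$. The probability of a crossing is at most twice the mass of the lighter child. This mass tends to zero as $r\to0$, because at most $1/\varepsilon$ strings have two children of mass at least $\varepsilon$. Hence $W_\lambda(r)=o(r)$, and no polynomially slow rate is optimal with labels in $\mathcal Y$.

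## Appendix A. Universal Rates Landscape for a Fixed Label Distribution

We use two elementary facts throughout. First, $p(1-p)^n\le1/n$ for $p\in[0,1]$. Second, almost surely every finite part of an i.i.d. sequence from a realizable distribution is consistent with some $h\in\mathcal H$. For the second fact, choose $h_i$ with $\Pr[h_i(X)\ne Y]\le2^{-i}$ and apply the Borel–Cantelli lemma.

In Appendices A.1–A.3, $A=(A_n)$ is a learner that achieves rate $R$ on $\mathcal H$. The learners we build from it use only finite averages, comparisons and countable limits, so they are universally measurable.

### A.1. Anchors

A *type* is a triple $\sigma=(k,\ell,w)$, where $k,\ell\in\mathbb N$ and $w$ is a rational probability vector of length $\ell$. There are countably many types. For $z\in(\mathcal X\times\mathcal Y)^\ell$, put $Q_{\sigma,z}=\sum_iw_i\delta_{z_i}$.

We say that $(\sigma,z)$ *serves* a finite sample $S$ if
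$$L_{(1-\varepsilon)Q_{\sigma,z}+\varepsilon Q}(A_{kN})\le kR(N)\tag{2}$$
for all $N\in\mathbb N$, all $\varepsilon\in[0,1/k]$ and all distributions $Q$ on $S$. The left side is continuous in the weights. So rational weights suffice, and the condition is universally measurable.

We call $(\sigma,z)$ an *anchor* for $\mathcal D$ if, for every $n$, it almost surely serves $S\sim\mathcal D^n$.

**Lemma 1 (Existence of Anchors).** *Let $Z_1,Z_2,\dots$ be i.i.d. from a realizable $\mathcal D$. Almost surely there is a type $\sigma$ such that $(\sigma,(Z_1,\dots,Z_\ell))$ is an anchor.*

**Proof.** Fix a sequence all of whose finite parts are consistent with $\mathcal H$. Let $\Delta$ be the set of probability vectors on $\mathbb N$, which is complete in the $\ell_1$ metric. For each $u\in\Delta$, the distribution $Q_u=\sum_iu_i\delta_{Z_i}$ is realizable. Hence the increasing sets
$$F_k=\{u\in\Delta:\ L_{Q_u}(A_n)\le kR(n/k)\text{ for all }n\}$$
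cover $\Delta$. They are closed, because $|L_{Q_u}(A_n)-L_{Q_{u'}}(A_n)|\le(n+1)\|u-u'\|_1$.

By Baire's theorem, some $F_k$ contains a ball. We may take its center $w$ to be rational and supported on $\{1,\dots,\ell\}$ for some $\ell$. Increase $k$ until $2/k$ is smaller than the radius. Then $(1-\varepsilon)w+\varepsilon u\in F_k$ for all $u\in\Delta$ and $\varepsilon\le1/k$. So, with $\sigma=(k,\ell,w)$, the pair $(\sigma,(Z_1,\dots,Z_\ell))$ serves every finite part of the sequence.

Now fix a type and condition on $Z_1,\dots,Z_\ell$. If the pair is not an anchor, then for some $n$ it fails to serve $S\sim\mathcal D^n$ with positive probability. It then almost surely fails on one of the disjoint blocks of $n$ examples after $Z_\ell$. Since there are countably many types, the pair found above is almost surely an anchor. ∎

**Lemma 2 (Anchored Learner).** *Suppose $\liminf nR(n)>0$. For each $(\sigma,z)$ and $m$ there is a learner $B_m$, symmetric in its $m$ examples, such that*
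$$L_Q(B_m)\le8k^2R_*(m)$$
*for every distribution $Q$ on a sample served by $(\sigma,z)$. If $(\sigma,z)$ is an anchor for $\mathcal D$, the same bound holds for $Q=\mathcal D$.*

**Proof.** Choose $N\ge m$ with $NR(N)\le2mR_*(m)$, and let $\varepsilon=m/(2kN)$. Toss $kN$ coins, each with probability $\varepsilon$ of heads, conditioned on getting at most $m$ heads. By Markov's inequality this event has probability at least $1/2$.

Fill the positions showing heads with input examples, taken in uniformly random order. Fill the other positions with independent draws from $Q_{\sigma,z}$. Let $B_m$ be the average, over this randomness, of the output of $A_{kN}$.

If the input is drawn from $Q^m$, the filled sequence is a sample from $M=(1-\varepsilon)Q_{\sigma,z}+\varepsilon Q$, conditioned on an event of probability at least $1/2$. Also $\mathrm{er}_Q\le\mathrm{er}_M/\varepsilon$. Convexity of the loss and (2) give
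$$L_Q(B_m)\le\frac{2kR(N)}\varepsilon=\frac{4k^2NR(N)}m\le8k^2R_*(m).$$

For the last claim, let $Q$ be the empirical distribution of $S\sim\mathcal D^t$. Then $m+1$ independent draws from $Q$ use distinct indices with probability tending to one as $t\to\infty$. On that event they are i.i.d. from $\mathcal D$. Hence $\mathbf E\,L_Q(B_m)\to L_{\mathcal D}(B_m)$. ∎

The next lemma lets us assume that an anchor is known.

**Lemma 3 (Selection).** *For each $(\sigma,z)$ and $0\le j\le n$, let $G_n^{\sigma,z,j}$ be a learner that uses $2n$ examples and is universally measurable jointly with $z$. There is a learner $\widehat h$ with the following property. For every realizable $\mathcal D$, there are a type $\sigma$ that has anchors and a constant $C$ such that, for all $0\le j\le n$,*
$$L_{\mathcal D}(\widehat h_{4n})\le2\sup_{z:\,(\sigma,z)\text{ is an anchor}}L_{\mathcal D}(G_n^{\sigma,z,j})+\frac{C\log(j+2)}n.$$

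**Proof.** Number the types $\sigma_1,\sigma_2,\dots$, and split the sample into parts of sizes $n,2n,n$. For each $i\le n$, cut the first part into blocks of the length $\ell$ required by $\sigma_i$. For the $b$-th block $z$ and each $j\le n$, train $G_n^{\sigma_i,z,j}$ on the second part. Give this candidate the penalty
$$\pi=\frac2n\log\big((i+1)(b+1)(j+2)\big).$$
Output a candidate minimizing $\widehat{\mathrm{er}}+\pi$, where $\widehat{\mathrm{er}}$ is the empirical loss on the third part. If there are no candidates, output zero.

Condition on the first two parts. Every random variable $V\in[0,1]$ satisfies $\mathbf Ee^{-V}\le e^{-\mathbf EV/2}$. Since $\sum e^{-n\pi}\le1$, Jensen's inequality gives
$$\mathbf E\max\big(\tfrac12\mathrm{er}-\widehat{\mathrm{er}}-\pi\big)\le\frac1n\log\sum\mathbf Ee^{n(\mathrm{er}/2-\widehat{\mathrm{er}}-\pi)}\le0,$$
where the maximum and the sum run over candidates. The selected candidate therefore has expected loss at most $2\min(\mathrm{er}+\pi)$.

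By Lemma 1, there is a type $\sigma_i$ for which a block is an anchor with positive probability. The index $b$ of the first such block is geometric. So $\mathbf E\log(b+1)<\infty$, and this block fails to fit in the first part with probability $O(1/n)$. Comparing with the candidate $(i,b,j)$ proves the bound for $n\ge i$. Smaller $n$ are absorbed into $C$. ∎

For sample sizes not divisible by four, we discard up to three examples.

### A.2. Regularization (Proof of Theorem 6)

Suppose $\liminf nR(n)>0$. Apply Lemma 3 with $G_n^{\sigma,z,j}=B_n$ and $j=0$. By Lemma 2, the loss is $O(R_*(n)+1/n)$. Since $R_*$ is regular, this gives rate $R_*$.

Now suppose $N_sR(N_s)\to0$ along some sequence. Define
$$g^{\sigma,z}(x)=\liminf_{s\to\infty}\ \mathbf E_{T\sim Q_{\sigma,z}^{kN_s}}\big[A_{kN_s}(T)(x)\big].$$
Let $(\sigma,z)$ serve the single example $(x,y)$, and apply (2) with $Q=\delta_{(x,y)}$ and $\varepsilon=1/(2kN_s)$. With probability at least $1/2$, all training examples come from $Q_{\sigma,z}$. So the expectation above is within $4k^2N_sR(N_s)$ of $y$. Hence $\mathrm{er}_{\mathcal D}(g^{\sigma,z})=0$ for every anchor.

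Given $Z_1,\dots,Z_t$, consider those of the first $t$ types that have $\ell\le t$. Let $g_t$ be the first of their predictors $g^{\sigma,(Z_1,\dots,Z_\ell)}$ that fits all $t$ examples, or zero if none does. By Lemma 1, almost surely some type has zero loss. Each of the finitely many earlier types with positive loss is eventually rejected. Therefore
$$q_t:=\Pr[\mathrm{er}_{\mathcal D}(g_t)>0]\to0.$$

We finish with the batching argument of Bousquet et al. (2021). Split $2n$ examples into halves. For each $t\le n$, train $g_t$ on $\lfloor n/t\rfloor$ disjoint batches of the first half. Accept $t$ if fewer than a quarter of these predictors make any error on the second half. Output the median of the predictors for the smallest accepted $t$, or zero if there is none.

Fix $t^*$ with $q_{t^*}\le1/8$. By Hoeffding's inequality, the following statements hold except with probability $Ce^{-cn}$.

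- The value $t^*$ is accepted.
- For each $t\le t^*$ with $q_t\le3/8$, more than half of the predictors have zero loss.
- Each $t\le t^*$ with $q_t>3/8$ is rejected. Indeed, $\Pr[\mathrm{er}_{\mathcal D}(g_t)>\eta]>1/3$ for some $\eta>0$. So at least a quarter of the predictors have loss above $\eta$, and each of them fits the second half with probability at most $(1-\eta)^n$.

On this event the output has zero loss. ∎

### A.3. Rates for a Fixed Label Distribution (Upper Bound)

Here $R$ is polynomially slow, so $R_*=R$. Fix an anchor $(\sigma,z)$ for $\mathcal D$. The learners below depend only on $(\sigma,z)$, $A$ and $R$, and are defined whether or not the pair is an anchor.

**Lemma 4 (Boosting).** *Let $m\le n$ and $\gamma=48k^2R(m)$. There is a learner $f$ that uses $n$ examples and satisfies*
$$\Pr[|f(X)-Y|>\gamma]\le C_0\,\frac mn\log^2\frac{2n}m.$$
*The probability is over the sample and the test point, and $C_0$ is an absolute constant.*

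**Proof.** Say that a predictor *misses* an example if its error there exceeds $\gamma$. Almost surely the sample $S$ is served. By Lemma 2 and Markov's inequality, for each distribution $Q$ on $S$ there is then a multiset $T$ of $m$ examples from $S$ such that $B_m(T)$ misses $Q$-mass at most $1/6$.

Start with unit weights on $S$ and run $\tau=\lceil\log_{4/3}(2n/m)\rceil$ rounds. In each round, choose $T$ to minimize the weight missed by $B_m(T)$, and multiply the weights of the missed examples by four. Let $f$ be the pointwise median of the $\tau$ predictors.

The final total weight is at most $n(3/2)^\tau$. An example missed by $f$ was missed in at least $\tau/2$ rounds, so it has weight at least $2^\tau$. Hence $f$ misses at most $n(3/4)^\tau\le m$ examples.

If $m\tau>n/2$, the claimed bound exceeds one for large $C_0$, so assume $m\tau\le n/2$. The predictor $f$ is specified by $\tau$ multisets of indices, and there are at most $(2en/m)^{m\tau}$ choices. Fix one choice and condition on the examples it uses. If its median misses $\mathcal D$-mass more than $\eta$, the probability that it misses at most $m$ of the remaining examples is at most $2^m(1-\eta/2)^{n/2}$.

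So $f$ misses mass more than $\eta$ with probability at most $(2en/m)^{m\tau}2^me^{-\eta n/4}$. Integrating over $\eta$, the expected missed mass is at most $\frac4n\big(m\tau\log(2en/m)+m+1\big)$. ∎

**Proof of Theorem 2.** Fix $j$ with $2^j\le n$. We build a learner $G_n^{\sigma,z,j}$ from two samples of size $n$. Until we apply Lemma 3, constants depend only on $k$ and $R$.

*Combining the scales.* Apply Lemma 4 to the first sample with $m=2^i$, for $i=0,\dots,j$. This gives predictors $f_i$, with radii and failure probabilities
$$\gamma_i=48k^2R(2^i),\qquad\delta_i=C_0\frac{2^i}n\log^2\frac{2n}{2^i}.$$
Regularity gives $\gamma_i\le\gamma_{i-1}\le2\gamma_i$. Let $I_i(x)=[f_i(x)-\gamma_i,f_i(x)+\gamma_i]\cap[0,1]$. Take the largest $i\le j$ for which $I_0(x)\cap\dots\cap I_i(x)$ is nonempty, and let $f(x)$ be the midpoint of this intersection. For every $i\le j$,
$$Y\in I_0(X)\cap\dots\cap I_i(X)\quad\Longrightarrow\quad|f(X)-Y|\le2\gamma_i.\tag{3}$$

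*Moving to an observed label.* Put $\omega=4\gamma_j$ and $J_t=[(t-1)\omega,(t+1)\omega)$ for $t\in\mathbb Z$. Choose $t$ with $f(x)\in[(t-\frac12)\omega,(t+\frac12)\omega)$. Output the first label of the second sample that lies in $J_t$, or $f(x)$ if there is none. This changes the prediction by at most $2\omega$.

*The loss when some interval misses $Y$.* Let $i\le j$ be the first index with $Y\notin I_i(X)$. A given $i$ occurs with probability at most $\delta_i$. For $i\ge1$, (3) bounds the error by $2\gamma_{i-1}+2\omega\le12\gamma_i$. For $i=0$ the error is at most $1\le C\gamma_0$. By (1), the total contribution is at most
$$C\sum_{i\le j}\gamma_i\delta_i\le\frac{C'}n\sum_{i\le j}\Phi(2^i)\log^2\frac{2n}{2^i}\le C''\,\frac{\Phi(2^j)}n\log^2\frac{2n}{2^j}.$$

*The loss when no interval misses $Y$.* By (3), $|f(X)-Y|\le\omega/2$, so $Y$ lies in the chosen window $J_t$. We bound the error by summing over all windows that contain $Y$. The first label in $J_t$, given that it exists, has law $\lambda(\cdot\mid J_t)$ and is independent of $Y$. The contribution is therefore at most
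$$\sum_{t:\lambda(J_t)>0}\frac1{\lambda(J_t)}\iint_{J_t\times J_t}|y-y'|\,d\lambda\,d\lambda\ +\ \min\{2\omega,1\}\sum_t\lambda(J_t)(1-\lambda(J_t))^n.$$
The windows with even $t$ partition the line, and resampling within them couples $\lambda$ with itself at range $2\omega$. The same holds for odd $t$. So the first sum is at most $2W_\lambda(2\omega)$. At most $1/\omega+2$ windows meet $[0,1]$, so the second term is at most $4/n$.

*Selection.* Apply Lemma 3, defining $G_n^{\sigma,z,j}$ to be zero when $2^j>n$. By (1), $\log(j+2)\le C\Phi(2^j)$. Thus, for a constant $C$ depending on $\mathcal D$ and all $2^j\le n$,
$$L_{\mathcal D}(\widehat h_{4n})\le C\frac{\Phi(2^j)}n\log^2\frac{2n}{2^j}+4W_\lambda\big(CR(2^j)\big).$$
For a sample size $N\ge4$ and $m\le N$, take $n=\lfloor N/4\rfloor$ and let $2^j$ be the largest power of two not exceeding $\min\{m,n\}$. Then $m/16\le2^j\le m$, so $\Phi(2^j)\le\Phi(m)$ and $R(2^j)\le16R(m)$. This gives the stated bound. Sample sizes below four are absorbed into $C$.

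Finally, suppose $W_\lambda(r)=o(r)$, and take $m=\lceil\varepsilon n\rceil$ with $0<\varepsilon<1$. Since $R(m)\le R(n)/\varepsilon$, the term with $W_\lambda$ is $o(R(n))$. By (1),
$$\limsup_{n\to\infty}L_{\mathcal D}(\widehat h_n)/R(n)\le C\varepsilon^\alpha\log^2(2/\varepsilon),$$
with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### A.4. Rates for a Fixed Label Distribution (Lower Bound)

Let $P$ be a distribution on $\mathcal X$. Let $(h_\xi)$ be a jointly measurable family of hypotheses, indexed by countably many bits $\xi_{i,c}$, where $i$ is a *level* and $c$ is a *cell*. Write $\mathcal D_\xi$ for the law of $(X,h_\xi(X))$ with $X\sim P$.

**Lemma 5 (Flipping).** *Suppose that at each level $i$, each $x$ is assigned at most one cell and a gap $g_i(x)\ge0$, which is zero if $x$ has no cell. The assignment may depend on $\xi$, but not on the bits of level $i$. Suppose also that for every $\xi$:*

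- *flipping $\xi_{i,c}$ changes $h_\xi(x)$ by at least $g_i(x)$ on cell $c$, and does not change it elsewhere;*
- *each cell of level $i$ has mass at most $1/(2n_i)$, and $\int g_i\,dP=b_i>0$.*

*Then, for every learner, the average of $L_{\mathcal D_\xi}(\widehat h_{n_i})$ over uniform $\xi$ is at least $b_i/8$. If there are infinitely many levels, some $\xi$ has $L_{\mathcal D_\xi}(\widehat h_{n_i})\ge b_i/10$ for infinitely many $i$.*

**Proof.** Let
$$V_i(\xi)=\mathbf E\min\big\{|\widehat h_{n_i}(X)-h_\xi(X)|,\ g_i(X)/2\big\}\le b_i/2.$$
Given $\xi$ and a test point $X$ that has a cell, the probability that no training point lies in this cell is at least $1/2$. On that event, flipping the bit of the cell preserves the event and the training data. For one of the two values of the bit, the error is at least $g_i(X)/2$. Hence $\mathbf E_\xi V_i\ge b_i/8$.

The ratios $V_i/b_i$ are bounded, so the reverse Fatou lemma gives $\mathbf E_\xi\limsup_iV_i/b_i\ge1/8$. Some $\xi$ therefore has $\limsup_iV_i/b_i\ge1/8$. ∎

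**Proof of Theorem 3.** Write $W=W_\lambda$ and $\Lambda=\operatorname{supp}\lambda$. Since $\Lambda$ is infinite, there are arbitrarily short intervals on which $\lambda$ has positive mass not concentrated at one point. Resampling within such an interval shows that $W(r)>0$ for every $r>0$.

*Choice of scales.* Let $m(n)$ be the largest $m\le n$ with $\Phi(m)/n\le W(R(m))$. It exists for large $n$ and tends to infinity. Moreover,
$$\Psi_\lambda(n)\le4\Phi(m(n))/n.\tag{4}$$
If $m(n)<n$, this follows by using $m(n)+1$ in the definition of $\Psi_\lambda$, since $\Phi(m+1)\le2\Phi(m)$. If $m(n)=n$, it follows from $W(r)\le r$.

Choose increasing $n_i\in\mathcal N$, and put
$$m_i=m(n_i),\qquad r_i=R(m_i),\qquad e_i=\frac{\Phi(m_i)}{4n_i}\le\frac{W(r_i)}4\le\frac{r_i}4.$$
Let $n_i$ grow so fast that $r_{i+1}\le e_i/8$ and $\Phi(m_{i+1})\ge2\Phi(m_i)$. Then
$$\sum_{j>i}r_j<e_i/4.\tag{5}$$

*The moves.* Take a coupling of $\lambda$ with itself that has range $r_i$ and mean displacement at least $2e_i$. Averaging it with its transpose makes it symmetric. In a symmetric coupling, we may cancel moves according to their length, by setting $Y'=Y$, without losing symmetry or changing the marginals.

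Cancel the moves shorter than $e_i$. The mean displacement remains at least $e_i$. Then mix with the identity coupling to make it exactly $e_i$. Represent the result as $(Y,T_i(Y,U))$, where $U$ is uniform on $[0,1]$ and independent of $Y$, and $T_i:\Lambda\times[0,1]\to\Lambda$ is Borel. After a change on a null set, $|T_i(y,u)-y|\in\{0\}\cup[e_i,r_i]$ everywhere.

For $s\ge0$, let $p_{i,s}$ be the probability that the displacement lies in $(2^{-s-1}r_i,2^{-s}r_i]$, and let $k_{i,s}=1+\lfloor2n_ip_{i,s}\rfloor$. Then
$$\sum_{s\ge0}2^{-s}r_i\,k_{i,s}\le2r_i+4n_ie_i\le3\Phi(m_i).\tag{6}$$

*The class.* An instance is $x=(y_0,u_1,v_1,u_2,v_2,\dots)\in\Lambda\times[0,1]^{\mathbb N}$. Let $P$ be the product of $\lambda$ and uniform measures. Given $y_{i-1}$, put $y'=T_i(y_{i-1},u_i)$ and $d_i=|y'-y_{i-1}|$.

- If $d_i=0$, then $x$ has no cell at level $i$, and $y_i=y_{i-1}$.
- Otherwise, let $d_i\in(2^{-s-1}r_i,2^{-s}r_i]$, and let $v_i$ lie in the $t$-th of $k_{i,s}$ equal subintervals of $[0,1]$. The cell of $x$ is $c=(s,t)$. Set $y_i=y'$ if $\xi_{i,c}=1$, and $y_i=y_{i-1}$ if not.

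Let $h_\xi(x)=\lim_iy_i\in\Lambda$, and let $\mathcal H$ consist of all $h_\xi$. The map $(\xi,x)\mapsto h_\xi(x)$ is Borel.

Fix $\xi$. Under $P$, the pair $(u_i,v_i)$ is independent of $y_{i-1}$. Given $v_i$, whether a move is accepted depends only on its length. By induction every $y_i$ has law $\lambda$, and so does $h_\xi(X)$.

*Lower bound.* The cell of level $i$ depends only on bits of earlier levels. Each cell has mass $p_{i,s}/k_{i,s}\le1/(2n_i)$. Flipping its bit does not affect other points. By (5), it changes the label of a point in the cell by at least $d_i-e_i/2\ge d_i/2$.

Apply Lemma 5 with $g_i=d_i/2$ and $b_i=e_i/2$. Together with (4), it gives a $\xi$ such that, for infinitely many $i$,
$$L_{\mathcal D_\xi}(\widehat h_{n_i})\ge e_i/20\ge\Psi_\lambda(n_i)/320.$$

*Uniform upper bound.* A labeled example $(x,h_\xi(x))$ determines its whole path. Indeed, by (5), $y_i$ is whichever of $y_{i-1}$ and $y'$ is closer to the label. So the example determines its cells and reveals their bits.

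On a test instance, the learner follows the path using the bits revealed by the training sample. If it first meets an unknown bit at level $i$, it outputs $y_{i-1}$, and its error is at most $2d_i$. If it meets none, it outputs the limit, which is correct.

Under any realizable distribution, the probability that the test example lies in a given cell and no training example does is at most $1/n$. By (6), level $i$ contributes at most $\min\{2R(m_i),6\Phi(m_i)/n\}$ to the loss. The values $\Phi(m_i)$ at least double at each step, and the values $R(m_i)$ at least halve. The total loss is therefore at most
$$\sum_{i:\,m_i\le n}\frac{6\Phi(m_i)}n+\sum_{i:\,m_i>n}2R(m_i)\le16R(n).\qquad∎$$

## Appendix B. Universal Rates Landscape for a Fixed Label Space

### B.1. Exponential Rates (Theorem 1, Part 1)

*Necessity.* Let $R$ be optimal for $\mathcal H$, with $\liminf nR(n)=0$. By Theorem 6, some learner has an exponential rate. Optimality of $R$ then forces $R(n)\le e^{-cn}$ infinitely often, for some $c>0$.

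Suppose the limsup in the theorem is infinite. Choose $N_j$ with $R(N_j)\le4^{-jN_j}$, and put $n_j=jN_j$. Let $A$ achieve rate $R$. Take two examples $z$ and $(x,y)$ that are jointly consistent with $\mathcal H$. The uniform distribution on them is realizable, so for some $k$ and all $j\ge k$,
$$2^{-n_j-1}\,|A_{n_j}(z,\dots,z)(x)-y|\le kR(n_j/k)\le k4^{-n_j}.$$
Thus $x\mapsto\liminf_jA_{n_j}(Z_1,\dots,Z_1)(x)$ has zero loss on every realizable distribution. This contradicts optimality, since $R>0$.

*Sufficiency.* Let $\mathcal H$ consist of all $\{0,1\}$-valued functions on two points $x,x'$. Memorization has an exponential rate. Since $R(n)\ge e^{-Cn}$ for some $C$ and all $n$, it achieves rate $R$.

Consider the two distributions that are uniform on $\{(x,0),(x',y)\}$, for $y\in\{0,1\}$. For every learner and every $n$, one of them gives loss at least $2^{-n-2}$. Since $R(N)\le e^{-cN}$ infinitely often, there is an integer $M$ with $R(Mn)\le2^{-n}$ infinitely often: take $n=\lceil N/M\rceil$ with $M\ge2/c$. One of the two distributions therefore gives loss at least $R(Mn)/4$ infinitely often. ∎

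### B.2. Rates No Faster than Linear (Theorem 1, Parts 2 and 3)

Assume $\liminf nR(n)>0$, and write $\Phi_*(n)=nR_*(n)$.

*Necessity for rational labels.* Suppose $R_*$ is polynomially slow and $\mathcal H$ is learnable at rate $R$. By Theorem 6 it is learnable at rate $R_*$. Every label distribution has $W_\lambda(r)=o(r)$, so Theorem 2 gives rate $o(R_*)$. For each $c>0$ we have $R(cn)\ge R_*(cn)=\Omega(R_*(n))$. Hence $R$ is not optimal.

For sufficiency we build classes that are uniformly learnable at rate $R_*\le R$ and not learnable faster than $R$. The set $\mathcal N_0=\{n:R(n)\le2R_*(n)\}$ is infinite. Indeed, for each $m$, some $n\ge m$ has $nR(n)\le2\Phi_*(m)\le2\Phi_*(n)$.

*Case 1: $\Phi_*$ is bounded.* Use the thresholds $\mathbf 1[x\ge\theta]$ on $[0,1]$. Thresholding at the smallest positive example has loss at most $1/(n+1)$.

For the lower bound, let $X$ and $\theta$ be uniform. Cut $[0,1]$ into $2n$ equal intervals, and let $I$ be the one containing $\theta$. With probability at least $1/2$, no training point lies in $I$. In that case $\theta$ is uniform on $I$ given the data and $I$, so the expected loss on $I$ is at least $|I|/4$. Thus $2n$ times the loss on $I$ lies in $[0,1]$ and has mean at least $1/8$.

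The reverse Fatou lemma along $\mathcal N_0$ gives one $\theta$ with loss at least $1/(20n)$ for infinitely many $n\in\mathcal N_0$. On $\mathcal N_0$ we have $R(n)=O(1/n)$, as required.

*Case 2: $\Phi_*\to\infty$, with real labels.* Apply Theorem 3 to $R_*$, Lebesgue measure and $\mathcal N_0$. For $n\in\mathcal N_0$,
$$\Psi_\lambda(n)\ge W_\lambda(R_*(n))\ge R(n)/6.$$

*Case 3: $\Phi_*\to\infty$ and $R_*$ has linear stretches, with rational labels.* Choose $m_j\to\infty$ with $\Phi_*(2^jm_j)\le2\Phi_*(m_j)$. Then choose $n_j\ge2^jm_j$ with
$$n_jR(n_j)\le2\Phi_*(2^jm_j)\le4\Phi_*(m_j).$$
Take rationals $q_j\in[R_*(m_j)/2,R_*(m_j)]$, and let $\lambda=\sum_{j\ge1}2^{-j-1}(\delta_0+\delta_{q_j})$. Since $q_j\to0$, its support is an infinite set of rationals. Swapping the two atoms of the $j$-th summand gives
$$W_\lambda(R_*(m_j))\ge2^{-j}q_j\ge\frac{\Phi_*(m_j)}{2n_j}.$$
In the definition of $\Psi_\lambda(n_j)$ for the rate $R_*$, this bounds the second term from below for $m\le m_j$. For $m\ge m_j$, the first term is at least $\Phi_*(m_j)/n_j$. Hence $\Psi_\lambda(n_j)\ge R(n_j)/8$. Apply Theorem 3 to $R_*$, $\lambda$ and $\mathcal N=\{n_j\}$. ∎

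### B.3. Little-$o$ Rates (Achievable)

Let $R$ be regular. We build a class $\mathcal H_R$ with rational labels, optimal rate $o(R)$ and optimal uniform rate $R$. This completes the proof of Theorem 1.

The domain is a disjoint union of blocks $\mathcal X_m$, where $\mathcal X_m$ has $m$ points. A hypothesis takes the values $\frac12\pm\varepsilon_m$ on $\mathcal X_m$, with arbitrary signs. The $\varepsilon_m\ge0$ are any rationals with $\sum_m\varepsilon_m/R(m)\le1/2$.

A realizable distribution determines $\varepsilon_m$ on the blocks of positive mass, and these values satisfy the same inequality. Let $p_x$ be the mass of $x$. The learner that repeats seen labels and otherwise predicts $1/2$ has
$$\frac{L_{\mathcal D}(\widehat h_n)}{R(n)}=\sum_m\frac{\varepsilon_m}{R(m)}\cdot\Big[\frac{R(m)}{R(n)}\sum_{x\in\mathcal X_m}p_x(1-p_x)^n\Big].$$
Each bracket is at most $\frac{R(m)}{R(n)}\min\{1,m/n\}\le1$. For fixed $m$ it tends to zero, since $R(n)\ge R(1)/n$. So the loss is at most $R(n)/2$, and it is $o(R(n))$ by dominated convergence.

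For the lower bounds we use Lemma 5, with single points as cells and signs as bits. The uniform distribution on $\mathcal X_{2n}$, with $\varepsilon_{2n}\ge R(2n)/4$, shows that the minimax loss is $\Omega(R(n))$.

Given $R'=o(R)$, choose increasing $n_i$ with $R'(n_i)\le4^{-i}R(n_i)$. Spread mass $2^{-i}$ uniformly on $\mathcal X_{2n_i}$, and take $\varepsilon_{2n_i}/R(2n_i)\in[2^{-i-2},2^{-i-1}]$. Then $b_i\ge4^{-i}R(n_i)/4\ge R'(n_i)/4$. So $\mathcal H_R$ is not learnable faster than $R'$. ∎

### B.4. Label Spaces (Proof of Theorem 4)

Condition 2 implies condition 1. If condition 3 fails, Theorem 2 improves every achievable polynomially slow rate $R$ to $o(R)$, so condition 1 fails. It remains to derive condition 2 from condition 3.

Let $\limsup W_\lambda(r)/r=c>0$. Choose a compact $K\subseteq\mathcal Y$ with $\lambda(K)>1-c/4$. In a symmetric coupling of range $r$, cancel all moves with an endpoint outside $K$. This lowers the mean displacement by at most $cr/2$, and the remaining moves preserve $\lambda(\cdot\mid K)$. So we may assume that $\operatorname{supp}\lambda\subseteq\mathcal Y$. The support is infinite, since otherwise $W_\lambda(r)=0$ for small $r$.

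Take $r_j\to0$ with $W_\lambda(r_j)\ge c'r_j$, where $c'>0$. Given a polynomially slow $R$, choose $n_j$ with $R(n_j)\ge r_j>R(n_j+1)$. Regularity gives $r_j\ge R(n_j)/2$, and so
$$\Psi_\lambda(n_j)\ge W_\lambda(R(n_j))\ge c'R(n_j)/2.$$
By (1), $nR(n)\to\infty$. Theorem 3 with $\mathcal N=\{n_j\}$ now gives a class with labels in $\mathcal Y$ and optimal rate $R$. ∎

### B.5. Uniform versus Universal Rates (Proof of Corollary 5)

For rational labels and polynomially slow $R$, the statement follows from Theorem 2.

In each remaining case, Appendix B.2 gives a class that is uniformly learnable at rate $R$ and not learnable faster than $R$. Combine it with $\mathcal H_R$ on the disjoint union of their domains, allowing any pair of hypotheses. The combined class inherits the universal lower bound from the first class and the uniform lower bound from $\mathcal H_R$.

For the uniform upper bound, learn the two parts separately. A part of mass $p$ receives $N\sim\mathrm{Bin}(n,p)$ examples. By regularity, its conditional loss is at most $C\Phi(n)/(N+1)$. Since $p\,\mathbf E[1/(N+1)]\le1/(n+1)$, it contributes at most $CR(n)$. The combined class therefore has optimal uniform rate $R$ and is not learnable at rate $o(R)$. ∎
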